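# The Cost of Local Calibration in Core–Refinement Space: Exact Worst-Case Coverage and a $d^{d/2}$ Sample-Size Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The conformal ROC bands of Chen, Li, Zheng and Pei (2026) are assembled from intervals calibrated on the $K$ nearest of $n$ calibration points in a latent tensor space. Their guarantee assumes that these neighbors are exchangeable with the test point. We determine what remains without that assumption as the latent dimension $d$ and the number $K$ grow. For a broad class of smooth latent laws, the worst-case coverage of a nominal $1-\alpha$ interval converges to
$$\Big(1-\frac{\alpha}{\Phi(-c/2)}\Big)_+,\qquad c=\lim \Lambda\sqrt d\,(K/n)^{1/d}<\infty .$$
Here $\Phi$ is the standard normal distribution function, and $\Lambda\ge1$ is an explicit function of the entropy, the Fisher information and the channel weights. The best attainable level is therefore $1-2\alpha$. For standard Gaussian features we also treat all smaller samples with $K/n\to0$. Coverage then tends to zero, even for a smooth and arbitrarily accurate classifier. Any nontrivial guarantee for these features requires $n\ge Kd^{d/2}e^{-O(d)}$, and we identify the exponential factor.

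## 1 Introduction

Classifiers for tensor data usually begin by compressing their input. The dual-channel network of Chen et al. (2026) keeps a low-rank core and a small refinement tensor. To quantify uncertainty, its authors find the calibration points closest to a test point in this latent space and form an interval from their scores. The intervals are then combined into ROC bands. The latent dimension is a sum of products of ranks, so it is seldom small: a $4\times4\times4$ core and a $3\times3\times3$ refinement already give $d=91$.

Their coverage result, Proposition 7, assumes that the selected neighbors are exchangeable with the test point. Two features of the method make this assumption hard to remove. First, the score is a difference of two probabilities and hence a *deterministic* function of the covariate. There is no response noise to make nearby scores look identically distributed. Second, in high dimension the neighbors of a point tend to lie where the density is higher than at the point itself.

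This paper computes the combined cost of these two effects. The contributions are the following.

- *Exact coverage.* We give matching upper and lower bounds on worst-case coverage at every fixed level $\alpha<1/2$ (Theorem 3).
- *Limits of tuning.* In our class, no latent law and no choice of channel weights improves on Gaussian features with balanced weights (Proposition 4).
- *A sample-size barrier.* For Gaussian features, coverage vanishes throughout the range between $n/K\to\infty$ and the scale $d^{d/2}$ (Theorem 5 and Corollary 6).
- *Consequences for bands.* We find how far the oracle sensitivity can lie outside the band. We also show that a band can collapse onto the curve of an arbitrary classifier (Corollary 7).

### 1.1 Related Work and What Is New

**Local conformal calibration.** The bands originate with Zheng, Yang and Song (2024), who also assume that local calibration points share the law of the test point. Györfi and Walk (2019) and Mao, Martin and Reich (2024) justify nearest-neighbor calibration in fixed dimension under regularity of the conditional response law. Conrad et al. (2026) give finite-sample bounds for localized methods under smoothness assumptions. Guan (2023) showed by example that uncorrected localization can have arbitrarily low coverage. That paper and Hore and Barber (2025) provide corrected procedures. We prescribe the feature law, which may be standard Gaussian, and compute the worst case. To our knowledge, neither the limiting formula nor the sample size needed for coverage has appeared before.

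**Nearest neighbors in high dimension.** The attraction of neighbors to central points is known as hubness (Newman, Rinott and Tversky, 1983; Radovanović, Nanopoulos and Ivanović, 2010). It motivates our unfavorable scores. The matching bound shows that no other score is asymptotically worse.

**Sources of the techniques.** The normal limit of a log-density increment, and the resulting quantity $2\Phi(-c/2)$, come from the analysis of random-walk Metropolis by Roberts, Gelman and Gilks (1997). Here that quantity is the probability that a neighbor relation is mutual. Obtaining a factor of two by counting ordered pairs follows the jackknife+ argument of Barber et al. (2021). Bounding a distance kernel through its Fourier transform is standard for distance-avoiding sets (de Oliveira Filho and Vallentin, 2010). We adapt it to radii that vary with the density.

**Organization.** Section 2 describes the procedure and the assumptions. Section 3 states the coverage results, Section 4 applies them to ROC bands, and Section 5 concludes. The appendices contain the proofs.

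## 2 Local Calibration in Core–Refinement Space

### 2.1 The Procedure

Write $|\cdot|$ for the Euclidean norm. Split $\mathbb R^d$ into $J$ blocks of dimensions $d_1,\dots,d_J$, and set
$$\|u\|=\sum_{j=1}^J w_j|u_j|,\qquad w_j>0 .$$
The core–refinement distance of Chen et al. has $J=2$ and $w=(1,\omega)$. The case $J=1$ is the Frobenius distance.

We condition on the training data, so the latent map and the fitted classifier are fixed. The latent feature $Z$ has law $\mu$, and $f(z)=\mathbb P(y=1\mid Z=z)$. Put $\rho=\int f\,d\mu$, and let $\mu_1=f\mu/\rho$ be the law of $Z$ given $y=1$. The fitted classifier is a measurable map $\hat f:\mathbb R^d\to[0,1]$. We grant the procedure its ideal score $s=f-\hat f$, which Chen et al. must estimate.

Let $(Z^{(i)},y^{(i)})$, $1\le i\le n$, be independent calibration pairs. Let $Z^{(0)}\sim\mu_1$ be an independent positive test point, and fix $\alpha\in(0,1/2)$. The procedure has three steps.

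1. Find the $K$ calibration features nearest to $Z^{(0)}$ in $\|\cdot\|$.
2. Retain the $N$ of them with label $1$. Let $q_t$ be the $\lceil tN\rceil$-th smallest retained score.
3. Report $[\hat f(Z^{(0)})+q_{\alpha/2},\ \hat f(Z^{(0)})+q_{1-\alpha/2}]$, or the whole line if $N=0$.

Clipping the interval to $[0,1]$ does not affect coverage. The negative class is treated by exchanging the labels.

The probabilities that $f(Z^{(0)})$ lies above and below the interval are
$$M^+(\hat f)=\mathbb P\{s(Z^{(0)})>q_{1-\alpha/2}\},\qquad M^-(\hat f)=\mathbb P\{s(Z^{(0)})<q_{\alpha/2}\}.$$
We study the worst-case coverage
$$\mathsf C=\inf_{\hat f}\{1-M^+(\hat f)-M^-(\hat f)\}.$$
Under exchangeability, each of $M^\pm$ would be at most $\alpha/2+o(1)$ as $N\to\infty$.

### 2.2 Model and Assumptions

All limits are taken as $d\to\infty$, with $\mu,f,n,K$ depending on $d$. The number of blocks and the weights are fixed, and $d_j/d\to p_j>0$. The symbols $\nabla_j$ and $\Delta_j$ denote the gradient and Laplacian in block $j$. The constant $C_0$ does not depend on $d$.

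**Condition 1 (Latent law).** The law $\mu$ has density $g=e^{-V}$, where $V\in C^2$ and $\|\nabla^2V\|_{\rm op}\le C_0$. There are constants $H\in\mathbb R$ and $I_1,\dots,I_J>0$ such that, for $Z\sim\mu$:

(i) $V(Z)/d\to H$ and $|\nabla_jV(Z)|^2/d_j\to I_j$ in $L^1$;

(ii) $\sup_{|u|\le L}|\Delta_jV(Z+u)/d_j-I_j|\to0$ in probability for each fixed $L$.

**Condition 2 (Class probability).** The function $f$ is $C^2$, with $f\ge1/C_0$, $|\nabla f|\le C_0$ and $|\Delta_jf|\le C_0$.

**Remark 1 (Examples).** The constants $H$ and $I_j$ are the entropy and Fisher information per coordinate. Condition 1 is a law of large numbers for the entropy and for the two usual expressions for information. It holds for $N(m,\Sigma)$ when the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$, provided $d^{-1}\log\det\Sigma$ and the normalized block traces of $\Sigma^{-1}$ converge. It also holds for independent coordinates with a common fixed density that has finite variance and whose logarithm has bounded second and third derivatives.

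## 3 Exact Limits on Coverage

### 3.1 The Coverage Profile

Set $b_j=p_j/w_j^2$ and define $\Lambda>0$ by
$$\Lambda^2=\frac{e^{2H}}{2\pi e}\cdot\frac{\sum_j p_jI_jb_j}{\prod_j b_j^{p_j}} .$$

**Theorem 3 (Worst-case coverage).** *Assume Conditions 1 and 2. Suppose $K\to\infty$ and $\Lambda\sqrt d\,(K/n)^{1/d}\to c\in[0,\infty)$, and put $\theta=\Phi(-c/2)$. Then*
$$\mathsf C\longrightarrow\Big(1-\frac\alpha\theta\Big)_+,\qquad \sup_{\hat f}M^\pm(\hat f)\longrightarrow\min\Big\{1,\frac{\alpha}{2\theta}\Big\}.$$
*The limits are unchanged if we require $\sup|\hat f-f|\le\delta_d$, for any sequence $\delta_d>0$.*

**Interpretation.** A proportion $2\theta$ of a point's neighbors are mutual, meaning that they would select the point in return. The remaining neighbors lie at higher density, and an unfavorable score can rank all of them below the point. Among mutual pairs, any ranking must place the neighbor at least as high half of the time. The main step of the proof shows that every set of mass $m$ contains at least $2\theta m^2-o(1)$ of the mutual-pair mass. If the interval misses from one side throughout that set, then $\theta m^2\le m\alpha/2+o(1)$.

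**Proposition 4 (Best possible constant).** *Under Condition 1, $\Lambda\ge1$. For $\mu=N(0,I_d)$, equality holds exactly when $w_j$ is proportional to $\sqrt{p_j}$.*

**Remark 2 (Choice of the channel weight).** Suppose the core and refinement entries are independent Gaussians with standard deviations $\sigma_1$ and $\sigma_2$. Rescaling reduces this to $N(0,I_d)$ with weights $(\sigma_1,\omega\sigma_2)$. The best fixed weight is therefore $\omega=(\sigma_1/\sigma_2)\sqrt{p_2/p_1}$.

### 3.2 Collapse at Smaller Sample Sizes

Theorem 3 concerns superexponential samples. The next result includes polynomial ones.

**Theorem 5 (Gaussian features).** *Let $\mu=N(0,I_d)$, $f\ge1/C_0$, $K\to\infty$ and $K/n\to0$.*

*(i) Suppose $\sqrt d\,(K/n)^{1/d}\to\infty$. For any $\delta_d\in(0,1/C_0]$, the classifier $\hat f(z)=f(z)-\delta_d(1-e^{-|z|^2})$ satisfies $M^+(\hat f)\to1$. In particular, $\mathsf C\to0$.*

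*(ii) Suppose $d^{1/4}(K/n)^{1/d}\to\infty$. There are centered Euclidean balls $A_d$ with $\mu(A_d)\to0$ such that, uniformly over all $\hat f$ that agree with $f$ on $A_d$, the reported interval is the single point $\hat f(Z^{(0)})$ with probability tending to one.*

The error in (i) can have arbitrarily small Hölder norm of any order. Smoothness and accuracy assumptions on the classifier therefore cannot prevent the collapse. For bounded $K$, the same proof shows that the test score exceeds all $K$ neighboring scores with probability tending to one.

### 3.3 The Required Number of Calibration Points

For a target coverage $\gamma\in(0,1-2\alpha)$, define
$$c_\gamma=-2\Phi^{-1}\Big(\frac{\alpha}{1-\gamma}\Big),\qquad n_\gamma=K\Big(\frac{\Lambda\sqrt d}{c_\gamma}\Big)^d .$$

**Corollary 6 (Sample-size threshold).** *Assume Conditions 1 and 2, let $K\to\infty$ and $K/n\to0$, and fix $\delta\in(0,1)$.*

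*(i) If $n\ge(1+\delta)^dn_\gamma$, then $\liminf\mathsf C>\gamma$.*

*(ii) If $n\le(1-\delta)^dn_\gamma$, then $\limsup\mathsf C<\gamma$, provided that $\mu=N(0,I_d)$ or that $\sqrt d\,(K/n)^{1/d}$ is bounded.*

**Remark 3 (Comparison with the proposed tuning).** Remark 7 of Chen et al. quotes the growth condition $K(\log n)^d/n\to0$. For growing $d$, this forces $n/K\ge d^d$ eventually. Hence $c=0$, and the limiting worst-case coverage is $1-2\alpha$. Our results show that the exponent $d$ in $d^d$ can be reduced to any fixed multiple above $d/2$, and to none below it.

Their simulation uses $d=91$, $n=400$ and $K=10$, so that $\sqrt d\,(K/n)^{1/d}\approx9.2$. At $\alpha=0.1$, the limit in Theorem 3 is zero once $c\ge2.57$. Even with $\Lambda=1$, reaching that value takes $n/K\approx10^{52}$. These figures only illustrate the scale of the limit formula. They do not evaluate the fitted networks in that simulation.

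## 4 Consequences for ROC Bands

Take any positive number of independent test points from $\mu_1$. Let ${\rm Sens}_0(\lambda)$ and ${\rm Sens}(\lambda)$ be the fractions of them with $f>\lambda$ and $\hat f>\lambda$, respectively. The sensitivity band has edges $\underline S(\lambda)$ and $\overline S(\lambda)$, the fractions whose lower and upper interval endpoints exceed $\lambda$.

**Corollary 7 (Distance from the band).**

*(i) Under the assumptions of Theorem 3,*
$$\limsup\ \sup_{\hat f}\ \mathbb E\sup_{\lambda\in[0,1]}\{{\rm Sens}_0(\lambda)-\overline S(\lambda)\}\le\min\Big\{1,\frac{\alpha}{2\theta}\Big\}.$$
*When $f$ is constant, the limit exists and equals this bound.*

*(ii) Under the assumptions of Theorem 5(ii), if $\hat f=f$ on $A_d$, then both edges of the band are within $o_{\mathbb P}(1)$ of ${\rm Sens}$, uniformly in $\lambda$.*

By (ii), any classifier can be changed on a set of vanishing probability so that its band shrinks onto its own sensitivity curve. In this regime a narrow band does not show that the oracle curve is nearby.

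## 5 Conclusion

Without local exchangeability, nearest-neighbor calibration in a smooth high-dimensional latent space inflates worst-case miscoverage by the factor $1/\Phi(-c/2)\ge2$, until coverage reaches zero. This does not contradict Proposition 7 of Chen et al., which assumes exchangeability. It shows that smoothness and classifier accuracy cannot replace that assumption. A distribution-free guarantee at ordinary sample sizes needs a different calibration rule, such as those of Guan (2023) or Hore and Barber (2025).

We have not determined the exact profile for bounded $K$. The regime $c=\infty$ is proved here only for Gaussian features that are isotropic within independent blocks.

## Appendix A: Reduction to Balls of Fixed Mass

Let $B$ be the unit ball of $\|\cdot\|$, and let $v$ be its volume. For $\varepsilon\in(0,1)$, define $r(z)$ by $\mu(z+r(z)B)=\varepsilon$. Let $P(z,\cdot)$ be $\mu$ conditioned on this ball. Let $P_1(z,dz')$ be the probability measure proportional to $f(z')P(z,dz')$.

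Given $Z^{(0)}$, the masses $\mu(Z^{(0)}+\|Z^{(i)}-Z^{(0)}\|B)$ are independent and uniform on $(0,1)$. Their $(K+1)$-th smallest value $\hat\varepsilon$ is thus ${\rm Beta}(K+1,n-K)$ and independent of $Z^{(0)}$.

Given $Z^{(0)}=z$ and $\hat\varepsilon=\varepsilon$, the $K$ neighbors, in random order, are independent draws from $P(z,\cdot)$. The number $N$ is binomial with success probability at least $1/C_0$. Given $N$ as well, the retained neighbors are independent draws from $P_1(z,\cdot)$.

Both theorems have $K/n\to0$. Put $L_d=\min\{d,\sqrt{n/K}\}$. Since $\mathbb E\hat\varepsilon\le2K/n$ and $\mathbb E\hat\varepsilon^{-1}=n/K$, Markov's inequality gives
$$\mathbb P\{L_d^{-1}\le\hat\varepsilon n/K\le L_d\}\ge1-3/L_d\to1 .$$
Every sequence in this range satisfies
$$\varepsilon\to0,\qquad \varepsilon^{1/d}\sim(K/n)^{1/d}.\tag{1}$$
It suffices to argue along an arbitrary deterministic sequence satisfying (1). The resulting limits are then uniform over the range and can be averaged over $\hat\varepsilon$.

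Let $\hat h$ be the fraction of retained scores that are at least $s(Z^{(0)})$, and set
$$h(z)=P_1(z,\{s\ge s(z)\}).$$
For $N\ge1$, the event defining $M^+$ is $\{\hat h\le\alpha/2\}$. The conditional variance of $\hat h$ is at most $1/(4N)$, so
$$\hat h-h(Z^{(0)})\to0\quad\text{in probability, uniformly in }s.\tag{2}$$
The event defining $M^-$ is $\{\hat h<\alpha/2\}$ with $s$ replaced by $-s$.

## Appendix B: Mutual Neighbors

Assume the hypotheses of Theorem 3, and put $c_d=\Lambda\sqrt d\,\varepsilon^{1/d}\to c$. By a diagonal argument, there are sets $G=G_d$ with $\mu(G)\to1$ on which the limits in Condition 1 hold uniformly.

Let $U$ be uniform on $B$. Define an approximate radius, a random step and its log-density increment by
$$\bar r(z)=\Big(\frac{\varepsilon}{v\,g(z)}\Big)^{1/d},\qquad u=\bar r(z)U,\qquad \xi=V(z)-V(z+u).$$

**Lemma 8.** *Along any sequence $z\in G_d$, the pair $\big((\xi+c_d^2/2)/c_d,\ \|U\|^d\big)$ converges in law to a standard normal variable and an independent uniform variable on $(0,1)$. Moreover, $\mathbb Ee^{2\xi}=O(1)$, and $f(z+u)-f(z)\to0$ in probability.*

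*Proof.* Let $v_m$ be the volume of the Euclidean unit ball in $\mathbb R^m$. Computing $\int e^{-\|x\|}dx$ in two ways gives $d!\,v=\prod_jd_j!\,v_{d_j}w_j^{-d_j}$. By Stirling's formula,
$$v^{1/d}\sim\sqrt{2\pi e/d}\ \prod_jb_j^{p_j/2}.$$

The vector $(w_j|U_j|)_j$ has the Dirichlet density proportional to $\prod_jx_j^{d_j-1}$ on $\{x_j\ge0,\ \sum_jx_j\le1\}$. It therefore converges in probability to $(p_j)_j$. Write $\ell_j=|u_j|$. Since $g(z)^{-1/d}\to e^H$, the ratios $\ell_j/c_d$ are bounded and converge in probability to constants, with
$$\sum_jI_j\ell_j^2=c_d^2(1+o_{\mathbb P}(1)).\tag{3}$$

The directions $u_j/\ell_j$ are uniform on their spheres, independent of each other and of the lengths. A coordinate of a uniform unit vector in $\mathbb R^m$, multiplied by $\sqrt m$, is asymptotically standard normal. Condition 1(i) and (3) now show that $\langle\nabla V(z),u\rangle/c_d$ is asymptotically standard normal and asymptotically independent of $\|U\|^d$. The latter variable is exactly uniform.

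For a $C^2$ function $\varphi$, conditionally on the lengths,
$$\mathbb E\varphi(u)-\varphi(0)=\sum_j\frac{\ell_j^2}{2d_j}\,\overline{\Delta_j\varphi},\qquad {\rm Var}\,\varphi(u)\le\sum_j\frac{\ell_j^2}{d_j-1}\,\mathbb E|\nabla_j\varphi(u)|^2 .\tag{4}$$
Each bar denotes an average over points within Euclidean distance $|u|$ of the origin. The identity is the divergence theorem for spherical means, applied one block at a time. The inequality is the Poincaré inequality on a product of spheres.

Apply (4) to $R(u)=V(z+u)-V(z)-\langle\nabla V(z),u\rangle$, which satisfies $|\nabla R(u)|\le C_0|u|$. By Condition 1(ii) and (3), its conditional mean is $c_d^2(1/2+o_{\mathbb P}(1))$. Its conditional variance is $O(c_d^4/d)$. This proves the joint limit. Applying (4) to $f(z+\cdot)-f(z)$ gives a mean and variance of order $1/d$, which proves the last claim.

Finally, a uniform unit vector $\Theta\in\mathbb R^m$ satisfies $\mathbb Ee^{\langle x,\Theta\rangle}\le e^{|x|^2/(2m)}$. Since $|R|\le C_0|u|^2/2$,
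$$\mathbb E[e^{2\xi}\mid\ell]\le\exp\Big(C_0|u|^2+2\sum_j\ell_j^2|\nabla_jV(z)|^2/d_j\Big)=O(1).\qquad\square$$

Define
$$\bar P(z,A)=\varepsilon^{-1}\mu\big(A\cap(z+\bar r(z)B)\big)=\mathbb E[e^\xi;\ z+u\in A].$$
The balls defining $P$ and $\bar P$ are nested. The total variation norm of their difference is therefore $|\mathbb Ee^\xi-1|$, which tends to zero by Lemma 8 and uniform integrability. The same lemma gives, uniformly on $G$,
$$\int|f(z')-f(z)|\,\bar P(z,dz')\to0,\qquad \|P_1(z,\cdot)-\bar P(z,\cdot)\|_{\rm TV}\to0.\tag{5}$$
With $W$ standard normal, it also gives
$$\bar P(z,\{V\ge V(z)\})=\mathbb E[e^\xi;\xi\le0]\to\mathbb E[e^{cW-c^2/2};W\le c/2]=\theta.\tag{6}$$
This includes $c=0$, because Lemma 8 normalizes by $c_d$.

Now introduce the symmetric measure of mutual pairs,
$$Q(dz,dz')=\varepsilon^{-1}\mathbf 1\{\|z-z'\|\le\min(\bar r(z),\bar r(z'))\}\,\mu(dz)\mu(dz').$$
It is dominated by $\mu(dz)\bar P(z,dz')$.

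**Lemma 9.** *Each marginal of $Q$ differs from $2\theta\mu$ by $o(1)$ in total variation.*

*Proof.* The inequality $\|u\|\le\bar r(z+u)$ is equivalent to $\|U\|^de^\xi\le1$. The marginal density with respect to $\mu$ is thus
$$\mathbb E[e^\xi;\ \|U\|^de^\xi\le1]\to\mathbb E\min\{1,e^{cW-c^2/2}\}=2\theta,$$
uniformly on $G$. By symmetry, the total mass of $Q$ is at most
$$2Q\{V(z')\ge V(z)\}\le2\int\mathbb E[e^\xi;\xi\le0]\,d\mu .$$
The integrand is at most one, so (6) shows that this bound tends to $2\theta$. Hence the marginal mass outside $G$ tends to zero. $\square$

The next lemma says that $Q$ is almost positive semidefinite. It needs no smoothness of $g$.

**Lemma 10.** *Let $d_{\min}=\min_jd_j$. For every bounded measurable real function $F$,*
$$\iint F(z)F(z')\,Q(dz,dz')\ge-\frac1{d_{\min}}\int F^2\,d\mu .$$

*Proof.* For $x\ne0$, put
$$F_x(z)=F(z)g(z)\mathbf 1\{v\|x\|^dg(z)\le\varepsilon\}.$$
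This function is in $L^2$ and depends on $x$ only through $\|x\|$. By Plancherel's theorem, the left side of the lemma equals
$$\frac1\varepsilon\iint F_x(z)F_x(z+x)\,dz\,dx=\frac1{\varepsilon(2\pi)^d}\iint|\widehat{F_x}(\zeta)|^2\cos\langle\zeta,x\rangle\,d\zeta\,dx .$$

Rotate the blocks of $x$ independently and average over the rotations. Neither $dx$ nor $F_x$ changes. The cosine becomes $\prod_j\chi_j(|x_j|\zeta_j)$, where $\chi_j$ is the characteristic function of the uniform law on the unit sphere of $\mathbb R^{d_j}$.

Each $\chi_j$ is radial and positive definite. Testing positive definiteness on the $d_j+1$ vertices of a regular simplex of arbitrary side length gives $\chi_j\ge-1/d_j$. Since also $|\chi_j|\le1$, the product is at least $-1/d_{\min}$.

The expression is therefore at least $-(\varepsilon d_{\min})^{-1}\iint F_x(z)^2\,dz\,dx$. For each $z$, the set $\{x:v\|x\|^dg(z)\le\varepsilon\}$ has volume $\varepsilon/g(z)$. The last double integral thus equals $\varepsilon\int F^2\,d\mu$. $\square$

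## Appendix C: Proofs of Theorem 3 and Proposition 4

**Upper bound on miscoverage.** To account for the labels, set
$$Q_1(dz,dz')=\rho^{-1}\sqrt{f(z)f(z')}\,Q(dz,dz').$$
This measure is symmetric. We have $|\sqrt{f(z)f(z')}-f(z)|\le|f(z')-f(z)|$. By (5) and Lemma 9, $Q_1$ is therefore within $o(1)$ in total variation of $\rho^{-1}f(z)\mathbf 1_G(z)Q$. Up to errors of $o(1)$ in total variation, its marginals are $2\theta\mu_1$, and it is dominated by $\mu_1(dz)P_1(z,dz')$.

Fix a score $s$ and a number $t>0$. Put $E=\{h\le t\}$ and $m=\mu_1(E)$. Apply Lemma 10 to $F=(\mathbf 1_E-m)\sqrt{f/\rho}$ and expand:
$$Q_1(E\times E)\ge2m\,Q_1(E\times\mathbb R^d)-m^2Q_1(\mathbb R^{2d})-\frac1{d_{\min}}=2\theta m^2-o(1).$$
On the other hand, symmetry gives
$$Q_1(E\times E)\le2Q_1\{z\in E,\ s(z')\ge s(z)\}\le2\int_Eh\,d\mu_1+o(1)\le2tm+o(1).$$

The error terms do not depend on $s$. Since $\theta>0$, we obtain $m\le t/\theta+o(1)$ uniformly in $s$. Use (2) and let $t\downarrow\alpha/2$ to get
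$$\limsup\ \sup_{\hat f}M^+(\hat f)\le\frac{\alpha}{2\theta}.$$
The same argument for $-s$ bounds $M^-$. Adding the two bounds gives $\liminf\mathsf C\ge(1-\alpha/\theta)_+$.

**Matching construction.** Choose $m_+,m_-\ge0$ with $m_++m_-\le1$ and $m_\pm\theta<\alpha/2$. First give every point an independent uniform mark $T\in[0,1)$, and define
$$s=\begin{cases}e^{V(z)},&T<m_+,\\-e^{V(z)},&T\ge1-m_-,\\0,&\text{otherwise.}\end{cases}$$

Suppose the test mark is in the first range. A neighbor has a score at least as large exactly when its mark is in that range and its value of $V$ is at least as large. By (5), (6) and the variance bound behind (2), $\hat h\to m_+\theta<\alpha/2$ in probability. Hence $\liminf M^+\ge m_+$. In the same way, $\liminf M^-\ge m_-$.

To make the score deterministic, replace $T$ by the fractional part of $k$ times the first coordinate of $z$. Fix $d$ and $n$, and let $k\to\infty$. For any event $A$ determined by the data and any intervals $O_0,\dots,O_n\subset[0,1)$, the Riemann–Lebesgue lemma for periodic functions gives
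$$\mathbb P\{A,\ T(Z^{(i)})\in O_i\text{ for all }i\}\to\mathbb P(A)\prod_i|O_i| .$$
Each miscoverage event is a finite disjoint union of events of this form. A sufficiently large $k=k_d$ therefore reproduces both miscoverage probabilities up to $1/d$.

Compose $s$ with a strictly increasing map into $(0,\min\{\delta_d,1/C_0\})$. This changes no comparison of scores, and $\hat f=f-s$ is then an admissible classifier. Letting $m_+=m_-\uparrow\min\{1/2,\alpha/(2\theta)\}$ gives the limit of $\mathsf C$. Setting one of $m_\pm$ to zero and letting the other increase to $\min\{1,\alpha/(2\theta)\}$ gives the one-sided limits. $\square$

**Proof of Proposition 4.** Stam's inequality states that a differentiable density on $\mathbb R^d$ with finite entropy $\mathcal H$ and finite total Fisher information $\mathcal J$ satisfies $e^{2\mathcal H/d}\mathcal J\ge2\pi e\,d$ (Stam, 1959; Dembo, Cover and Thomas, 1991). Apply it to $(Z_j/\sqrt{b_j})_j$, for which
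$$\mathcal H/d\to H-\tfrac12\sum_jp_j\log b_j,\qquad \mathcal J/d\to\sum_jp_jI_jb_j .$$
This gives $\Lambda\ge1$. For $N(0,I_d)$, we have $e^{2H}=2\pi e$ and $I_j=1$. Then $\Lambda^2$ is the ratio of the weighted arithmetic and geometric means of the $b_j$. It equals one exactly when the $b_j$ coincide. $\square$

## Appendix D: Proofs of Theorem 5 and the Corollaries

**Lemma 11.** *Let $\mu=N(0,I_d)$, $\varepsilon\to0$ and $\sqrt d\,\varepsilon^{1/d}\to\infty$. Suppose $|z_j|^2=d_j+O(\sqrt d)$ for each $j$, and let $Z'\sim P(z,\cdot)$. Then $\mathbb P(|Z'|<|z|)\to1$. If $d^{1/4}\varepsilon^{1/d}\to\infty$, then $(|z|^2-|Z'|^2)/\sqrt d\to\infty$ in probability.*

*Proof.* **Step 1: one block.** Fix a block and suppress its index on the following quantities:
$$\nu=d_j-1,\qquad a=|z_j|,\qquad \ell=|Z_j'-z_j|,\qquad \ell^*=\sqrt{2\nu}.$$
Let $t$ be the cosine of the angle between $Z_j'-z_j$ and $-z_j$. Then $|z_j|^2-|Z_j'|^2=\ell(2at-\ell)$. Before conditioning on the ball, $(\ell,t)$ has density proportional to
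$$\ell^{\nu}e^{-\ell^2/2+a\ell t}(1-t^2)^{(\nu-2)/2}.$$
The ball constrains only the lengths, so it does not change the law of $t$ given $\ell$.

That conditional law has a negative log-density with second derivative at least $\nu-2$. The Brascamp–Lieb (1976) variance inequality therefore gives ${\rm Var}(t\mid\ell)\le1/(\nu-2)$. Integration by parts gives $a\ell\,\mathbb E(1-t^2\mid\ell)=\nu\,\mathbb E(t\mid\ell)$. Thus $\beta=a\,\mathbb E(t\mid\ell)\ge0$ satisfies
$$\ell\beta^2+\nu\beta=\ell\{\nu+O(\sqrt\nu)\},$$
uniformly in $\ell$.

Without the error term, the positive root is $\beta_0=2\ell/(1+S)\le\sqrt\nu$, where $S=\sqrt{1+4\ell^2/\nu}$. Subtracting the two equations yields
$$|\beta-\beta_0|\le\frac{\ell\,O(\sqrt\nu)}{\ell\beta_0+\nu}=\frac{\beta_0\,O(\sqrt\nu)}{\nu}=O(1).$$
Together with the variance bound, this gives
$$|z_j|^2-|Z'_j|^2=\ell\{D(\ell)+O_{\mathbb P}(1)\},\qquad D(\ell)=2\beta_0-\ell=\frac{4\ell(2\nu-\ell^2)}{\nu(1+S)(3+S)} .\tag{7}$$
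On $(0,\ell^*)$ we have $1<S<3$, so $D(\ell)$ is within constant factors of $\min\{\ell,\ell^*-\ell\}$. Also, $D\le0$ on $[\ell^*,\infty)$, and $D(\ell)\le\ell$ everywhere.

The logarithmic derivative of the unconditioned density of $\ell$ is
$$\psi(\ell)=\frac\nu\ell-\ell+\beta=\frac\nu\ell-\frac\ell2+\frac{D(\ell)}2+O(1).$$
Consequently, for each fixed $M$,
$$\begin{aligned}
\psi(\ell)&\le\nu/\ell+O(1)&&\text{for all }\ell>0,\\
\psi(\ell)&\ge\nu/\ell-\ell/2-O(1)\ge\ell^*-\ell-O(1)&&\text{for }\ell\le\ell^*,\\
\psi(\ell)&\le O(1)&&\text{for }\ell\ge\ell^*-M .
\end{aligned}\tag{8}$$

Under $P(z,\cdot)$, the lengths have the product density restricted to the simplex $\sum_jw_j\ell_j\le r(z)$. Increasing $\ell_i$ by $1/w_i$ and decreasing $\ell_j$ by $1/w_j$ preserves this constraint. If such a translation maps an event into the simplex and multiplies the density there by at least $A$, that event has probability at most $1/A$. We use this observation twice.

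**Step 2: every $\ell_i$ tends to infinity in probability.** Since $g\le(2\pi)^{-d/2}$ and $v_d\le(2\pi e/d)^{d/2}$,
$$\mathbb P\{\max_j\ell_j\le L\}\le\varepsilon^{-1}\big(L\sqrt{eJ/d}\big)^d.\tag{9}$$
This tends to zero for fixed $L$. Fix $M$ and take $L>\max\{M,\max_j1/w_j\}$. It remains to consider the events $\{\ell_i\le M,\ \ell_j>L\}$ with $j\ne i$. On such an event, increase $\ell_i$ and decrease $\ell_j$ as above. By (8), the log-density increases by at least
$$\frac{\nu_i}{w_iM+1}-\frac{\nu_j}{w_jL-1}-O(1).$$
For a sufficiently large fixed $L$, this tends to infinity. Hence $\mathbb P(\ell_i\le M)\to0$.

**Step 3: every $\ell_i^*-\ell_i$ tends to infinity in probability.** Before conditioning, the variables $\ell_j^2$ are independent noncentral chi-squares. By the central limit theorem, each $\ell_j-\ell_j^*$ is asymptotically normal with bounded mean and variance $3/4$. Since $\varepsilon\to0$, it follows that
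$$\Gamma=\sum_jw_j\ell_j^*-r(z)\to\infty .$$

For fixed $M$ and large $d$, the inequality $\ell_i\ge\ell_i^*-M$ forces some $j\ne i$ to satisfy $w_j(\ell_j^*-\ell_j)\ge(\Gamma-w_iM)/J$. On this event, increase $\ell_j$ and decrease $\ell_i$. By (8), the gain in log-density from block $j$ tends to infinity, while the loss from block $i$ is bounded. Hence $\mathbb P(\ell_i\ge\ell_i^*-M)\to0$.

**Step 4: conclusion.** Steps 2 and 3 give $D_j(\ell_j)\to\infty$ in probability in every block. By (7), with probability tending to one,
$$|z|^2-|Z'|^2\ge\tfrac12\sum_j\ell_jD_j(\ell_j),$$
and all terms are positive. This proves the first claim.

Under the stronger hypothesis, (9) gives $\max_j\ell_j/d^{1/4}\to\infty$ in probability. Consider a block attaining the maximum. If $\ell_j\le\ell_j^*/2$, its term is at least a constant multiple of $\ell_j^2$. Otherwise, it is at least a constant multiple of $\sqrt d\,(\ell_j^*-\ell_j)$. In either case, the term divided by $\sqrt d$ tends to infinity. $\square$

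**Proof of Theorem 5.** We have $\mu_1\le C_0\mu$ and $P_1\le C_0P$. The first inequality gives $|Z^{(0)}_j|^2=d_j+O_{\mathbb P}(\sqrt d)$. The second transfers Lemma 11 to retained neighbors.

For (i), the score is strictly increasing in $|z|$. Lemma 11 gives $h(Z^{(0)})\to0$ in probability, and (2) gives $M^+\to1$.

For (ii), a retained neighbor satisfies $(d-|Z'|^2)/\sqrt d\to\infty$ in probability, after averaging over $Z^{(0)}$ and $\hat\varepsilon$. Choose $t_d\to\infty$ slowly enough that it belongs to
$$A_d=\{z:|z|^2\le d-t_d\sqrt d\}$$
with probability tending to one. Chebyshev's inequality gives $\mu(A_d)\to0$. The fraction of retained neighbors outside $A_d$ tends to zero in probability. If $s=0$ on $A_d$, both quantiles are therefore zero with probability tending to one. $\square$

**Proof of Corollary 6.** Pass to a subsequence along which $\Lambda\sqrt d\,(K/n)^{1/d}\to c\in[0,\infty]$. In (i), $c\le c_\gamma/(1+\delta)$. In (ii), $c\ge c_\gamma/(1-\delta)$. The function $1-\alpha/\Phi(-c/2)$ is strictly decreasing and equals $\gamma$ at $c_\gamma$. Apply Theorem 3 if $c$ is finite and Theorem 5(i) otherwise. $\square$

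**Proof of Corollary 7.** For every $\lambda$, the difference ${\rm Sens}_0(\lambda)-\overline S(\lambda)$ is at most the fraction of test points whose upper endpoint is below $f$. This fraction has expectation $M^+$. If $f$ is constant, equality holds for $\lambda$ sufficiently close to $f$ from below. Theorem 3 gives (i).

For (ii), each edge differs from ${\rm Sens}$ by at most the fraction of intervals that are not the single point $\hat f$. Its expectation tends to zero by Theorem 5(ii). $\square$

## References

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics* 49, 486–507.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22, 366–389.

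Chen, E., Li, J., Zheng, Z. and Pei, J. (2026). Dual-channel tensor neural networks: finite-sample theory and conformal structure selection. arXiv:2605.19122.

Conrad, A., Isaev, R., Belomestny, D., Moulines, E. and Samsonov, S. (2026). Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.

de Oliveira Filho, F. M. and Vallentin, F. (2010). Fourier analysis, linear programming, and densities of distance avoiding sets in $\mathbb R^n$. *Journal of the European Mathematical Society* 12, 1417–1428.

Dembo, A., Cover, T. M. and Thomas, J. A. (1991). Information theoretic inequalities. *IEEE Transactions on Information Theory* 37, 1501–1518.

Guan, L. (2023). Localized conformal prediction: a generalized inference framework for conformal prediction. *Biometrika* 110, 33–50.

Györfi, L. and Walk, H. (2019). Nearest neighbor based conformal prediction. *Annales de l'ISUP* 63, 173–190.

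Hore, R. and Barber, R. F. (2025). Conformal prediction with local weights: randomization enables robust guarantees. *Journal of the Royal Statistical Society, Series B* 87. arXiv:2310.07850.

Mao, H., Martin, R. and Reich, B. J. (2024). Valid model-free spatial prediction. *Journal of the American Statistical Association* 119, 904–914.

Newman, C. M., Rinott, Y. and Tversky, A. (1983). Nearest neighbors and Voronoi regions in certain point processes. *Advances in Applied Probability* 15, 726–751.

Radovanović, M., Nanopoulos, A. and Ivanović, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research* 11, 2487–2531.

Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Annals of Applied Probability* 7, 110–120.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 101–112.

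Zheng, Z., Yang, B. and Song, P. (2024). Quantifying uncertainty in classification performance: ROC confidence bands using conformal prediction. arXiv:2405.12953.
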